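# Eigenvector snapshots of symmetric pencils: a product law and the threshold for superexponential convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snapshot methods for $A(p)x(p)=\lambda(p)x(p)$ seek $x(p)$ in the span of $r$ eigenvectors computed in advance. The usual bounds give a geometric rate, fixed by the analyticity of one eigenvalue or one cluster. We show that the rate depends on the whole spectrum. Let $x(p)$, $p\in[-1,1]$, be the lowest eigenvector of a real symmetric pencil $A_0+pA_1$, where $\|A_1\|\le1$ and $A_0$ has eigenvalues $0=a_0<a_1\le a_2\le\dots\to\infty$. Put $\tau_k=\prod_{j=1}^k a_{\lfloor k/j\rfloor}^{-1}$. We prove that the product of the singular values of any $r$ snapshots is at most $\prod_{k<r}C^k\tau_k$, with $C$ absolute. Up to the value of $C$, this is sharp for every spectrum: after an arbitrarily small random perturbation of $A_0$ and $A_1$, the Kolmogorov widths satisfy a lower bound of the same form, for each $r$ with any prescribed probability below one. We also find a threshold. If $\sum n^{-2}\log a_n=\infty$ and the eigenvalue stays simple, snapshots at arbitrary distinct points converge superexponentially. If the series converges, as it does under a Weyl law, then almost surely no sequence of subspaces converges superexponentially for the perturbed pencil.

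## 1. Introduction

Many computations require an extreme eigenpair of an operator $A(p)$ for a large number of values of $p$. A standard approach is to compute unit eigenvectors at a few points, form the *snapshot matrix*
$$X=[x(p_0),\dots,x(p_{r-1})],$$
and approximate every other eigenvector in $\operatorname{span}(X)$. This is a reduced basis method, known in physics as eigenvector continuation [4, 6]. Hrobat and Nakatsukasa [9] combine it with row subsampling, so that a new parameter value requires only $O(r)$ rows of $A(p)$. The cost of such a method is governed by how fast the error decays with $r$.

The analysis in [9], like that in [17], assumes that the eigenvector extends analytically to a Bernstein ellipse $E_\rho$, and obtains the rate $\rho^{-r}$. The ellipse is limited by the first complex parameter at which $\lambda(p)$ meets another eigenvalue. This leaves two questions.

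The first is whether $\rho^{-r}$ is the true rate. The second comes from linear systems. If $A_0$ is invertible with compact inverse and $A_1$ is bounded, then $(A_0+pA_1)^{-1}b$ is meromorphic in $p$. The poles in any ellipse can be cancelled by a scalar polynomial, so snapshot spaces converge faster than every exponential. Does the same happen for eigenvectors, whose singularities are branch points?

We answer both questions for symmetric pencils $A(p)=A_0+pA_1$ with $\|A_1\|\le1$, where $A_0$ has eigenvalues $0=a_0<a_1\le a_2\le\dots\to\infty$. The relevant quantities are
$$\tau_k=\prod_{j=1}^k\frac1{a_{\lfloor k/j\rfloor}},\qquad a_*=\prod_{n\ge1}a_n^{1/(n(n+1))}\in(0,\infty].\tag{1.1}$$
Thus $\tau_0=1$, and the next values are $1/a_1$, $1/(a_1a_2)$, $1/(a_1^2a_3)$ and $1/(a_1^2a_2a_4)$. Our results are the following.

- Every snapshot matrix satisfies $\prod_{k<r}\sigma_{k+1}(X)\le\prod_{k<r}700^k\tau_k$ (Theorem 2.4).
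- For any such pencil, a small random perturbation of both coefficients gives the reverse inequality for the Kolmogorov widths, with another constant in place of $700$. This holds for each $r$ with any prescribed probability below one (Theorem 3.5).
- If the eigenvalue is simple on $[-1,1]$, suitable snapshots have asymptotic convergence factor at most $4e/a_*$. If moreover $a_*=\infty$, all choices of distinct points converge superexponentially. If $a_*<\infty$, superexponential convergence almost surely fails for the perturbed pencil (Theorem 4.3).

The upper bounds rest on one observation. Larger clusters of eigenvalues can be analytic on larger domains, and the gains from all the clusters multiply, even though $X$ contains only one eigenvector per point. The lower bound requires showing that one particular monomial survives in the determinant of the Rayleigh–Schrödinger coefficients.

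Section 2 proves the upper bound and Section 3 proves that it is sharp. Section 4 bounds the error at unseen parameters, also for general analytic families, and proves the threshold. Section 5 discusses related results and Section 6 gives examples.

#### Terminology

- The *volume* of $r$ vectors is the product of the singular values of the matrix they form, or equivalently the norm of their exterior product. We write $V_r$ for the supremum of the volumes of $r$ snapshots in $[-1,1]$.
- The *Kolmogorov width* is $d_k=\inf_{\dim\mathcal V\le k}\sup_{p\in[-1,1]}\operatorname{dist}(x(p),\mathcal V)$. The same infimum over spans of $k$ snapshots is $\varepsilon_k\ge d_k$.
- A sequence decays *superexponentially* if the $r$-th root of its $r$-th term tends to zero.
- Throughout, $r\ge2$, $D=r(r-1)/2$ and $T_r=\tau_0\cdots\tau_{r-1}$.

For a positive monotone sequence $(c_n)$, define $c_*$ as in (1.1). The set of $t\in(0,k]$ with $\lfloor k/t\rfloor=n$ has length $k/(n(n+1))$. Hence, if $(c_n)$ is nondecreasing,
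$$\prod_{j=1}^kc_{\lfloor k/j\rfloor}\le\exp\int_0^k\log c_{\lfloor k/t\rfloor}\,dt=c_*^k.\tag{1.2}$$
For $c_n=n$ the same integral shows that $c_*\le e$. We also use
$$\prod_{k<r}d_k\le V_r\le2^D\prod_{k<r}d_k.\tag{1.3}$$
The first inequality follows by choosing each snapshot as far as possible from the span of the previous ones. The second follows from $\sigma_{k+1}(X)\le\sqrt r\,d_k$ and $r^{r/2}\le2^D$.

## 2. Snapshot matrix of a symmetric pencil

In this section we fix the setting and bound the volume of the snapshot matrix.

**Assumption 2.1.** The real Hilbert space $\mathcal H$ has an orthonormal basis $e_0,e_1,\dots$. The self-adjoint operator $A_0$ satisfies $A_0e_j=a_je_j$, where $0=a_0<a_1\le a_2\le\dots\to\infty$. The operator $A_1$ is symmetric with $\|A_1\|\le1$. For $p\in[-1,1]$, $x(p)$ is any unit eigenvector of $A(p)=A_0+pA_1$ for its smallest eigenvalue.

The normalizations $a_0=0$ and $\|A_1\|\le1$ are obtained by shifting and scaling. Sections 2 and 3 apply without change to matrices of order at least $r$. For complex $p$ we complexify $\mathcal H$, and $^T$ denotes transposition without conjugation.

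For $n\ge1$ define
$$R_n=\tfrac14\max_{1\le j\le n}(a_j-a_{j-1})\ge\frac{a_n}{4n}.$$
By (1.2), for every $R>0$,
$$\prod_{j=1}^k\frac{R}{R_{\lfloor k/j\rfloor}}\le(4eR)^k\tau_k.\tag{2.1}$$
Let $\nu\le n$ be the least index attaining the maximum in $R_n$, and let $\mathcal H_n=\operatorname{span}(e_0,\dots,e_{\nu-1})$. Let $P_n(p)$ be the Riesz projection [10] of $A(p)$ for the spectrum to the left of the line $\operatorname{Re}z=(a_{\nu-1}+a_\nu)/2$. The index $\nu$ is nondecreasing in $n$, so the ranges of these projections are nested.

**Lemma 2.2.** *For $|p|\le R_n$, the projection $P_n(p)$ is well defined and analytic. The map $P_n(0):\operatorname{ran}P_n(p)\to\mathcal H_n$ has an inverse $Y_n(p)$, which is analytic and satisfies $\|Y_n(p)\|\le2$.*

*Proof.* At height $t$ on the line, $\|(z-A_0)^{-1}\|=(4R_n^2+t^2)^{-1/2}$. By a Neumann series, the resolvent of $A(p)$ exists there and has at most twice this norm. The resolvent identity gives
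$$\|P_n(p)-P_n(0)\|\le\frac1{2\pi}\int_{\mathbb R}\frac{2R_n}{4R_n^2+t^2}\,dt=\frac12.$$
So the two projections have equal rank, and $Y_n(p)=P_n(p)\big(P_n(0)P_n(p)|_{\mathcal H_n}\big)^{-1}$ is the required inverse. For $v\in\operatorname{ran}P_n(p)$ we have $\|v-P_n(0)v\|\le\|v\|/2$, which gives the norm bound. ∎

The next lemma uses all these projections at once.

**Lemma 2.3.** *Let $0<R\le R_{r-1}$ and let $m$ be the least index with $R_m\ge R$. For $0\le i<r$, let $|p_i|\le R/2$ and let $v_i\in\operatorname{ran}P_m(p_i)$ be a unit vector. Then*
$$\operatorname{vol}(v_0,\dots,v_{r-1})\le(350R)^DT_r.$$

*Proof.* Put $t_{m-1}=R$ and $t_n=R_n$ for $m\le n<r$. Let $H^2_t(\mathcal K)$ be the Hardy space of $\mathcal K$-valued power series $\sum f_kp^k$ with squared norm $\sum t^{2k}\|f_k\|^2$. Since $\dim\mathcal H_n\le n$, the restriction $J_n:H^2_{t_n}(\mathcal H_n)\to H^2_{t_{n-1}}(\mathcal H_n)$ satisfies
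$$\sigma_{k+1}(J_n)\le(t_{n-1}/t_n)^{\lfloor k/n\rfloor}.$$

For $u\in\mathcal H$ let $F_n(p)=Y_n(p)^Tu$, an element of $H^2_{t_n}(\mathcal H_n)$. The ranges are nested, so $Y_{n-1}=Y_nP_n(0)Y_{n-1}$. Therefore
$$F_{n-1}=(P_n(0)Y_{n-1})^TJ_nF_n\quad(m<n<r),\qquad v_i^Tu=(P_m(0)v_i)^T(J_mF_m)(p_i).$$
Hence the map $u\mapsto(v_i^Tu)_i$ is a composition of the restrictions $J_m,\dots,J_{r-1}$, at most $r-1$ multiplications of norm at most $2$, and an evaluation map of norm at most $2\sqrt r$.

The product of the $r$ largest singular values is submultiplicative [8], since it is the norm of the $r$-th exterior power. We obtain
$$\operatorname{vol}(v_0,\dots,v_{r-1})\le(2^r\sqrt r)^r\prod_{k<r}\prod_{n=m}^{r-1}\Big(\frac{t_{n-1}}{t_n}\Big)^{\lfloor k/n\rfloor}.$$
For fixed $k$, the inner product has one factor $t_{n-1}/t_n$ for each pair of positive integers $(n,j)$ with $n\ge m$ and $nj\le k$. We group the factors by $j$. If $\lfloor k/j\rfloor\ge m$, the group telescopes to $R/R_{\lfloor k/j\rfloor}$. Otherwise the group is empty and $R/R_{\lfloor k/j\rfloor}>1$. The claim follows from (2.1), $(2^r\sqrt r)^r\le32^D$ and $128e<350$. ∎

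**Theorem 2.4.** *Under Assumption 2.1,*
$$\prod_{k<r}d_k\le V_r\le\prod_{k<r}700^k\tau_k.$$

*Proof.* If $R_{r-1}\ge2$, apply Lemma 2.3 with $R=2$. The lowest eigenvector belongs to $\operatorname{ran}P_m(p)$. If $R_{r-1}<2$, then (2.1) shows that the right-hand side is at least $1$, while $V_r\le1$. ∎

The successive errors of the greedy choice of snapshots multiply to a volume, so they obey the same bound.

## 3. Theoretical results on sharpness

We now show that the numbers $\tau_k$ cannot be improved by more than a geometric factor.

### 3.1. Reduction to Taylor coefficients

For $|p|\le R_1=a_1/4$, let $y(p)=Y_1(p)e_0=\sum_ky_kp^k$. This is the eigenvector normalized by $e_0^Ty(p)=1$, and $\|y(p)\|\le2$. Put $V_r^0=\operatorname{vol}(y_0,\dots,y_{r-1})$.

**Lemma 3.1.** *There are absolute constants $C,\kappa\ge1$ such that, under Assumption 2.1,*
$$V_r^0\le C^DT_r,\qquad V_r\ge\Big(\frac{\min\{1,a_1\}}C\Big)^D\Big(\frac{V_r^0}{T_r}\Big)^{\kappa}T_r.$$

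*Proof.* A monic polynomial of degree $k$ has maximum modulus at least $2^{-k}$ on $[-1,1]$. We can therefore choose successively $s_0,\dots,s_{r-1}\in[-1,1]$ whose Vandermonde determinant has modulus at least $2^{-D}$. Let $R=\min\{1,a_1\}/4$ and
$$h(t)=t^{-D}\,y(ts_0)\wedge\dots\wedge y(ts_{r-1}),\qquad|t|\le R/2.$$
Expanding in powers of $t$ shows that $h$ is analytic and $\|h(0)\|\ge2^{-D}V_r^0$. Lemma 2.3 with $m=1$, the bound $2^r\le4^D$ and the maximum principle give $\|h\|\le M:=2800^DT_r$. This proves the first claim.

Let $1/\kappa$ be the harmonic measure at $0$ of the segment $[R/4,R/2]$, in the disc $|t|<R/2$ slit along that segment. It does not depend on $R$. By the two-constants theorem [15], some $t$ in the segment satisfies $\|h(t)\|\ge M(\|h(0)\|/M)^\kappa$. The points $ts_i$ lie in $[-1,1]$, so $V_r\ge2^{-r}(R/4)^D\|h(t)\|$. ∎

We bound $V_r^0$ from below by the modulus of the minor
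$$W_r=\det[e_j^Ty_k]_{0\le j,k<r}.$$
Write $\mu_j=1/a_j$, $b_{ij}=e_i^TA_1e_j$ and $y^{(j)}=e_j^Ty$. The Taylor coefficients are determined recursively by
$$y^{(0)}=1,\qquad\lambda=p\sum_ib_{0i}y^{(i)},\qquad y^{(j)}=\mu_j\Big(\lambda y^{(j)}-p\sum_ib_{ji}y^{(i)}\Big)\quad(j\ge1).\tag{3.1}$$
We call $\mu_1,\dots,\mu_{r-1}$ and $b_{ij}$, $0\le i\le j<r$, the *leading variables*, and keep all other entries fixed. Define
$$w_n=\sum_{k<r}\lfloor k/n\rfloor,\qquad\alpha_n=w_n-w_{n+1}.$$
Then $\alpha_n$ counts the pairs $(k,j)$ with $k<r$ and $\lfloor k/j\rfloor=n$. Hence $T_r=\mu^\alpha:=\prod_{n=1}^{r-1}\mu_n^{\alpha_n}$ and $\sum_n\alpha_n=D$.

**Lemma 3.2.** *The determinant $W_r$ is a polynomial in the leading variables. None of its monomials has a $\mu$-exponent lexicographically larger than $\alpha$. The coefficient $c_r(b)$ of $\mu^\alpha$ is the same as for the leading $r\times r$ section of the pencil. It is homogeneous of degree $D$ and has integer coefficients. In each of its monomials, an index $j\ge1$ occurs at most $2\alpha_j$ times.*

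*Proof.* By induction from (3.1), $y_k$ is homogeneous of degree $k$ in $\operatorname{diag}(0,\mu_1,\mu_2,\dots)$ and of degree $k$ in $A_1$. So $W_r$ is homogeneous of degree $D$ in each of these two operators, and it is a polynomial in the leading variables.

By homogeneity we may assume $\|A_1\|\le1$. Take $\mu_1>\dots>\mu_{r-1}>\sup_{j\ge r}\mu_j$, and multiply $\mu_1,\dots,\mu_n$ by $s\to\infty$. Lemma 3.1 gives $W_r=O(s^{\alpha_1+\dots+\alpha_n})$. This holds on an open set of values of $\mu$, so the total degree of $W_r$ in $\mu_1,\dots,\mu_n$ is at most $\alpha_1+\dots+\alpha_n$ for every $n<r$. This proves the lexicographic claim.

The part of degree $D$ in $\mu_1,\dots,\mu_{r-1}$ is obtained by setting $\mu_j=0$ for $j\ge r$. Then (3.1) becomes the recursion for the section, which has integer coefficients.

Finally, fix $j\ge1$. By induction from (3.1), the index $j$ occurs in the factors $b$ of a monomial of $\lambda$ or $y^{(i)}$ at most $2\deg_{\mu_j}$ times, and at most $2\deg_{\mu_j}-1$ times for $y^{(j)}$. Multiplying the entries of the determinant gives the last claim. ∎

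### 3.2. The leading coefficient does not vanish

The main step is a normality result for a simultaneous Padé problem. It can be solved explicitly because the spectral curve of a rank-one perturbation is rational.

**Lemma 3.3.** *Let $B$ be a symmetric operator with simple eigenvalues on a Euclidean space $\mathcal E$ of dimension $n+1\ge2$. For a subspace $U\subset\mathcal E$ and $m\ge0$, let*
$$\mathcal M=\Big\{\sum_{k=0}^mq_kz^k:\ q_k\in\mathcal E,\ q_m\in U\Big\},\qquad r=\dim\mathcal M.$$
*For a unit vector $u$, let $v(z)$ be the power series eigenvector of $uu^T+zB$ with $v(0)=u$ and $u^Tv=1$. Then, for each $s\ge1$ and all $u$ in a dense open subset of the unit sphere, the map*
$$\mathcal M\to u^\perp[z]/(z^s),\qquad q\mapsto q-(u^Tq)v,$$
*has rank $\min\{r,ns\}$.*

*Proof.* For $s\le m$ the map is onto, so let $\ell=s-m\ge1$. The same formula maps $\mathcal E[z]/(z^s)$ onto the target, with kernel the multiples of $v$. The cokernel of our map is therefore dual to the space of functionals on $\mathcal E[z]/(z^s)$ that vanish on $\mathcal M$ and on these multiples. They have the form $q\mapsto\sum_{k<\ell}f_k^Tq_{m+k}$, where
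$$f_0\perp U,\qquad\sum_{k<\ell}z^{-k}f_k^Tv(z)=O(z^{m+1}).\tag{3.2}$$
We must show that the solutions of (3.2) form a space of dimension $\max\{0,ns-r\}$.

Use coordinates in which $B=\operatorname{diag}(\zeta_0,\dots,\zeta_n)$, and assume that all $u_i\ne0$. Put
$$\chi(\zeta)=\prod_i(\zeta-\zeta_i),\qquad\chi_i(\zeta)=\frac{\chi(\zeta)}{\zeta-\zeta_i},\qquad\psi=\sum_iu_i^2\chi_i.$$
The polynomial $\psi$ is monic of degree $n$. Since $\psi(\zeta_i)=u_i^2\chi'(\zeta_i)\ne0$, it is coprime to $\chi$. Near $\zeta=\infty$ we have the parametrization
$$z=\frac{\psi(\zeta)}{\chi(\zeta)}\sim\frac1\zeta,\qquad v_i=\frac{u_i\chi_i(\zeta)}{\psi(\zeta)}.$$
Indeed, substitution gives $u^Tv=1$ and $(uu^T+zB)v=z\zeta v$. It follows that
$$\sum_{k<\ell}z^{-k}f_k^Tv=\frac{\Theta}{\psi^\ell},\qquad\Theta=\sum_{k<\ell}\phi_k\,\chi^k\psi^{\ell-1-k},\qquad\phi_k=\sum_i(f_k)_iu_i\chi_i.$$

The map $(f_k)\mapsto\Theta$ is injective: if $\Theta=0$, reduction modulo $\chi$ gives $\phi_0=0$, and we can divide by $\chi$ and repeat. By counting dimensions, it is a bijection onto the polynomials of degree less than $(n+1)\ell$. Evaluation at $\zeta_i$ gives
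$$(f_0)_i=\omega_i\Theta(\zeta_i),\qquad\omega_i=u_i^{1-2\ell}\chi'(\zeta_i)^{-\ell}.$$
The second condition in (3.2) says that $\deg\Theta<N:=n\ell-m$. Note that $N-\dim U=ns-r$. If $N\le0$, we are done. Otherwise the solutions of (3.2) form the kernel of
$$\widehat U^T\operatorname{diag}(\omega)\,Z,$$
where the columns of $\widehat U$ are a basis of $U$ and $Z=[\zeta_i^{\,j}]_{0\le i\le n,\,0\le j<N}$.

Expand the leading minor of order $\min\{\dim U,N\}$ by the Cauchy–Binet formula. All the minors of $Z$ that appear are nonzero Vandermonde determinants, and at least one of the minors of $\widehat U$ is nonzero. Distinct index sets $S$ give distinct monomials $\prod_{i\in S}\omega_i$ in $u$. So the leading minor is a nonzero homogeneous Laurent polynomial in $u$. Wherever it does not vanish, the kernel has dimension $\max\{0,N-\dim U\}$. ∎

**Proposition 3.4.** *For every $r$, the polynomial $c_r(b)$ is not zero.*

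*Proof.* By Lemma 3.2 we may work with $r\times r$ pencils. A *staircase* in an $n$-dimensional space is a linearly independent list of vector monomials $q_k(z)=z^{\lfloor k/n\rfloor}u_k$, $0\le k<r$. Its degrees sum to $w_n$, and its span has the form $\mathcal M$ of Lemma 3.3.

**Step 1: choice of the basis.** Take a symmetric operator $B$ with simple eigenvalues on $\mathcal E_r=\mathbb R^r$. Any basis of $\mathcal E_r$ is a staircase, which we call $q^{[r]}$. We choose $e_{r-1},\dots,e_1$ in this order.

Suppose that $\mathcal E_{n+1}$ and a staircase $q^{[n+1]}$ in it are given, and that the compression of $B$ to $\mathcal E_{n+1}$ has simple eigenvalues. Choose $e_n=u$, with nonzero coordinates in the eigenbasis of this compression, so that Lemma 3.3 holds for both $s=\lfloor r/n\rfloor$ and $s=\lfloor r/n\rfloor+1$. Let $\mathcal E_n$ be the orthogonal complement of $e_n$ in $\mathcal E_{n+1}$. By strict interlacing, the compression of $B$ to $\mathcal E_n$ again has simple eigenvalues.

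Write $\Pi_0q=q-(e_n^Tq)v$. On the span of $q^{[n+1]}$, this map is onto modulo $z^{\lfloor r/n\rfloor}$ and injective modulo $z^{\lfloor r/n\rfloor+1}$. Hence there are an invertible $r\times r$ matrix $G_n$ and a staircase $q^{[n]}$ in $\mathcal E_n$ such that
$$\big((\Pi_0q^{[n+1]})G_n\big)_k=q_k^{[n]}+\text{terms of higher degree}.\tag{3.3}$$
Finally, let $e_0$ be a unit vector of $\mathcal E_1$. We take $A_1=B$ in the basis $e_0,\dots,e_{r-1}$. None of these choices depends on $\mu$.

**Step 2: removal of one eigenvalue.** Let $y^{[n]}(p)$ be the series (3.1) for the section on $\mathcal E_n$. Let $\Delta_n$ be the determinant formed by the first $r$ Taylor coefficients of the $r$ functions $q_k^{[n]}(p)^Ty^{[n]}(p)$. Then $\Delta_r$ is a nonzero constant multiple of $W_r$, and $\Delta_1$ is a nonzero constant. We claim that
$$\lim_{\mu_n\to0}\mu_n^{-\alpha_n}\Delta_{n+1}=\Delta_n/\det G_n.\tag{3.4}$$

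Put $\epsilon=\mu_n$. Let $v_\epsilon(z)$ be the power series eigenvector of
$$\operatorname{diag}(\epsilon a_0,\dots,\epsilon a_{n-1},1)+z[b_{ij}]_{i,j\le n}$$
with $v_\epsilon(0)=e_n$ and $e_n^Tv_\epsilon=1$. At $z=\epsilon p$ this matrix is $\epsilon$ times the section on $\mathcal E_{n+1}$. By symmetry, $v_\epsilon(\epsilon p)^Ty^{[n+1]}(p)=0$. With $\Pi_\epsilon q=q-(e_n^Tq)v_\epsilon$, every monomial $q$ therefore satisfies
$$q(p)^Ty^{[n+1]}(p)=\epsilon^{-\deg q}\,(\Pi_\epsilon q)(\epsilon p)^Ty^{[n+1]}(p).$$
Applied to the staircase $q^{[n+1]}$, this produces a factor $\epsilon^{-w_{n+1}}$ in $\Delta_{n+1}$.

Let $g_k^\epsilon=((\Pi_\epsilon q^{[n+1]})G_n)_k$, a power series with coefficients in $\mathcal E_n$. We truncate all series after degree $r-1$. As $\epsilon\to0$, we have $v_\epsilon\to v$ and $y^{[n+1]}\to y^{[n]}$ coefficientwise. A nonzero exterior product of $r$ monomials with coefficients in $\mathcal E_n$ has total degree at least $w_n$. By (3.3), the part of degree $w_n$ in $\bigwedge_kg_k^0$ is $\bigwedge_kq_k^{[n]}$. Hence
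$$\epsilon^{-w_n}\bigwedge_kg_k^\epsilon(\epsilon p)\longrightarrow\bigwedge_kq_k^{[n]}(p).$$
The determinant is linear in this exterior product, and $\alpha_n=w_n-w_{n+1}$. This proves (3.4).

Applying (3.4) for $n=r-1,\dots,1$ shows that the coefficient of $\mu^\alpha$ in $\Delta_r$ is $\Delta_1/\prod_n\det G_n\ne0$. ∎

### 3.3. The lower bound

Some pencils converge much faster than Theorem 2.4 predicts, for instance when $A_1=0$. A small perturbation removes such exceptions.

Fix a positive nonincreasing sequence $\delta_0,\delta_1,\dots$ with $\sum_j\delta_j^2\le1/4$ and $\delta_*>0$. An example is $\delta_j=\eta e^{-\sqrt j}$ with any $0<\eta\le1/3$. Let $\xi_j$ ($j\ge1$) and $\xi_{ij}=\xi_{ji}$ ($0\le i\le j$) be independent and uniform on $[-1,1]$. Define the *perturbed pencil* $\widetilde A(p)$ in the basis $(e_j)$ by
$$\tilde a_0=0,\qquad\tilde a_j=\frac{a_j}{1+\delta_j\xi_j},\qquad\tilde b_{ij}=b_{ij}+\delta_i\delta_j\xi_{ij}.\tag{3.5}$$
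Let $\tilde d_k$ be the widths of its lowest eigenvector.

**Theorem 3.5.** *There is $c>0$, depending only on $(\delta_j)$, with the following property. For every pencil satisfying Assumption 2.1, every $r\ge2$ and every $\theta\in(0,1)$, with probability at least $1-\theta$,*
$$\prod_{k<r}\tilde d_k\ge\prod_{k<r}\big(c\,\theta^{4\kappa}\min\{1,a_1\}\big)^k\tau_k.$$

*Proof.* Condition on the perturbations of all non-leading variables. The order of the eigenvalues with index $j\ge r$ does not affect $W_r$, so Lemma 3.2 applies. Order the leading variables lexicographically, beginning with $\mu_1,\dots,\mu_{r-1}$. By Lemma 3.2 and Proposition 3.4, the largest monomial of $W_r$ is $\mu^\alpha b^\beta$ for some $\beta$. It has total degree $2D$ and a nonzero integer coefficient.

After the substitution (3.5), the determinant is a polynomial $\widetilde W_r(\xi)$ with the same largest exponent. By the bound on occurrences of indices in Lemma 3.2, and by (1.2) applied to $1/\delta_n$, its leading coefficient $\gamma$ satisfies
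$$|\gamma|\ge T_r\,\delta_0^{2D}\prod_{j\ge1}\delta_j^{3\alpha_j}\ge(\delta_0^2\delta_*^3)^DT_r.$$

If $\xi$ is uniform on $[-1,1]$, then $\mathbb E|\xi-z|^{-1/2}\le2$ for every $z\in\mathbb C$. By Hölder's inequality, a monic polynomial $f$ of degree $s\le2D$ satisfies $\mathbb E|f(\xi)|^{-1/(4D)}\le2^{s/(2D)}$. Apply this to one variable at a time, in lexicographic order, each time passing to the leading coefficient. The degrees sum to $2D$, so
$$\mathbb E\,|\widetilde W_r/\gamma|^{-1/(4D)}\le2.$$
By Markov's inequality, $|\widetilde W_r|\ge(\theta/2)^{4D}|\gamma|$ with probability at least $1-\theta$.

The perturbation of $A_1$ has Hilbert–Schmidt norm at most $1/4$. So $\widetilde A/2$ satisfies Assumption 2.1 after its eigenvalues at $p=0$ are sorted, and the $j$-th of these lies in $[a_j/3,a_j]$. Its value of $T_r$ lies between $T_r$ and $3^DT_r$, and its value of $V_r^0$ is at least $|\widetilde W_r|$. The result follows from Lemma 3.1 and (1.3). ∎

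## 4. Theoretical results on the error at unseen parameters

We now bound individual errors rather than their products. The first result requires neither symmetry nor affine dependence on $p$. As usual, $E_\rho$ is the open ellipse with foci $\pm1$ whose semi-axes sum to $\rho$.

**Assumption 4.1.** The $A(p)$ are closed operators on a Hilbert space. There are numbers $1<\rho_1\le\rho_2\le\cdots$ and nonzero Riesz projections $Q_m(p)$ of $A(p)$, $p\in E_{\rho_m}$, of rank at most $m$. Both $Q_m(p)$ and $A(p)Q_m(p)$ are analytic, and $\operatorname{ran}Q_m(p)\subset\operatorname{ran}Q_{m+1}(p)$ on $E_{\rho_m}$. The unit vector $x(p)$ spans $\operatorname{ran}Q_1(p)$.

One may always take $Q_{m+1}=Q_m$ and $\rho_{m+1}=\rho_m$. Doing so for every $m$ gives the single-ellipse setting of [9].

**Theorem 4.2.** *Under Assumption 4.1, let $\rho_*=\prod_m\rho_m^{1/(m(m+1))}\in(1,\infty]$.*

*(a) We have $\limsup_r\varepsilon_r^{1/r}\le1/\rho_*$.*

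*(b) If $\rho_*=\infty$, then $\operatorname{dist}(x(p),\operatorname{span}X)^{1/r}\to0$. The convergence is uniform over all sets of $r$ distinct snapshot points in $[-1,1]$, and over $p$ in any compact set $K\subset E_{\rho_1}$.*

*Proof.* Replacing each $\rho_m$ by $\rho_m^{1-\eta}$, with $\eta>0$ arbitrarily small, we may suppose that the assumption holds on slightly larger ellipses. We may also suppose $K\supset[-1,1]$. Fix $M$, and let $\chi(p,\lambda)$ be the characteristic polynomial of $A(p)$ on $\operatorname{ran}Q_M(p)$.

Consider the Riemann surface of the curve $\chi=0$ over an ellipse slightly larger than $E_{\rho_M}$. Let $\Sigma$ be its component containing the graph of the simple eigenvalue $\lambda(p)$, $p\in E_{\rho_1}$. We identify this graph with $E_{\rho_1}$. Since $p$ is a bounded nonconstant analytic function on $\Sigma$, this surface has a Green function $g$. We use standard potential theory on $\Sigma$, as in [20].

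**Step 1: the error.** The operator
$$G(p,\lambda)=\operatorname{adj}\big(\lambda-A(p)|_{\operatorname{ran}Q_M(p)}\big)\,Q_M(p)$$
is bounded and analytic on $\Sigma$. On the graph it equals $\partial_\lambda\chi(p,\lambda(p))\,Q_1(p)$, and the scalar factor does not vanish. The function $(I-XX^\dagger)G$ is zero at each snapshot point. Lindelöf's principle gives
$$\operatorname{dist}(x(p),\operatorname{span}X)\le C_M\exp\Big(-\sum_{i<r}g(p,p_i)\Big),\qquad p\in K,\tag{4.1}$$
with $C_M$ independent of $r$ and of the points.

**Step 2: the Green energy.** For $m\le M$, let $\Sigma_m$ be the part of $\Sigma$ above $E_{\rho_m}$ that consists of eigenvalues belonging to $Q_m$. These are disjoint from the other eigenvalues, so $\Sigma_m$ is open and closed in the part of $\Sigma$ above $E_{\rho_m}$. It has at most $m$ sheets.

Put $\rho_0=1$, $\ell_m=\log(\rho_m/\rho_{m-1})$ and $\varrho(p)=|p+\sqrt{p^2-1}|\ge1$. Define
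$$h=\sum_{m=1}^M\frac1m\min\Big\{\ell_m,\log\frac{\rho_m}{\varrho(p)}\Big\}\mathbf 1_{\Sigma_m},\qquad L=\sum_{m=1}^M\frac{\ell_m}m.$$
Then $h$ is continuous, has compact support and equals $L$ on $[-1,1]$. The gradient of the $m$-th term is supported above $\rho_{m-1}\le\varrho(p)\le\rho_m$. The Dirichlet integral of $\log\varrho$ over this annulus is $2\pi\ell_m$, so $\int_\Sigma|\nabla h|^2\le2\pi L$.

Let $\sigma$ be a probability measure on $[-1,1]$, with energy $I(\sigma)=\iint g\,d\sigma\,d\sigma$. The Cauchy–Schwarz inequality for the Dirichlet form gives
$$L^2=\Big(\int h\,d\sigma\Big)^2\le I(\sigma)\,\frac1{2\pi}\int_\Sigma|\nabla h|^2.$$
Therefore
$$I(\sigma)\ge L=\sum_{m<M}\frac{\log\rho_m}{m(m+1)}+\frac{\log\rho_M}M.\tag{4.2}$$

**Step 3: proof of (a).** Choose $r+1$ points of $[-1,1]$ minimizing $\sum_{i\ne j}g(p_i,p_j)$. By (4.2) and the lower semicontinuity of $g$, the minimum is at least $r(r+1)(L-o(1))$. Remove a point $p_j$ for which $\sum_{i\ne j}g(p_j,p_i)$ is largest. By minimality, every $p\in[-1,1]$ satisfies
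$$\sum_{i\ne j}g(p,p_i)\ge\sum_{i\ne j}g(p_j,p_i)\ge r(L-o(1)).$$
So (4.1) gives $\limsup_r\varepsilon_r^{1/r}\le e^{-L}$. Now let $M\to\infty$.

**Step 4: proof of (b).** Let $g_0$ be the Green function of $E_{\rho_1}$. On $E_{\rho_1}\times E_{\rho_1}$, the difference $g-g_0$ is nonnegative and harmonic in each variable. The arcsine measure has $g_0$-energy $\log\rho_1$. By (4.2), the maximum of $g-g_0$ on $K\times K$ is thus at least $L-\log\rho_1$.

Harnack's inequality in each variable gives $g\ge c_K(L-\log\rho_1)$ on $K\times K$, with $c_K>0$ independent of $M$. Insert this in (4.1), let $r\to\infty$, and then let $M\to\infty$. ∎

We can now state the threshold. Note that $a_*=\infty$ exactly when $\sum n^{-2}\log a_n=\infty$.

**Theorem 4.3.** *Let Assumption 2.1 hold.*

*(a) Suppose that the smallest eigenvalue is simple on $[-1,1]$. Then*
$$\limsup_rd_r^{1/r}\le\limsup_r\varepsilon_r^{1/r}\le\frac{4e}{a_*}.$$
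*If moreover $\sum n^{-2}\log a_n=\infty$, then snapshots at arbitrary distinct points converge superexponentially, uniformly on $[-1,1]$.*

*(b) Suppose that $\sum n^{-2}\log a_n<\infty$. For each $\theta\in(0,1)$, with probability at least $1-\theta$, the perturbed pencil satisfies*
$$\limsup_r\tilde d_r^{\,1/r}\ge\frac{c\,\theta^{4\kappa}\min\{1,a_1\}}{a_*}.$$
*In particular, almost surely no sequence of $r$-dimensional subspaces approximates its lowest eigenvector superexponentially on $[-1,1]$.*

*Proof.* (a) The rank-one Riesz projection $Q_1$ extends to some $E_{\rho_1}$, and by Lemma 2.2 we can take $\rho_1\ge R_1$. If $R_m>\rho_1$, put $Q_m=P_m$ and $\rho_m=R_m$, noting that $E_{R_m}\subset\{|p|\le R_m\}$. Otherwise put $Q_m=Q_1$ and $\rho_m=\rho_1$. The ranges are nested on $[-1,1]$, and hence on the ellipses by analyticity. Since $\rho_m\ge a_m/(4m)$, we have $\rho_*\ge a_*/(4e)$. Apply Theorem 4.2.

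(b) Let $q$ be the claimed lower bound. By (1.2), $\tau_k\ge a_*^{-k}$. By Theorem 3.5, each event $\prod_{k<r}\tilde d_k\ge q^D$ has probability at least $1-\theta$. With probability at least $1-\theta$, infinitely many of them occur. This is impossible if $\limsup_k\tilde d_k^{\,1/k}<q$. Letting $\theta\to0$ proves the last statement. ∎

## 5. Related results

The singular value bound in [9] comes from Kressner and Tobler [11]. Sirković and Kressner [17] analyze snapshots at Chebyshev points, and Srivastava [18] bounds widths for band structures using the gap of one cluster. Each of these bounds uses one domain of analyticity. Theorem 4.2 replaces its parameter $\rho_1$ by $\rho_*$, which is strictly larger as soon as one cluster extends further. For meromorphic solution maps, see Pradovera [14].

Frame et al. [6] discuss the Riemann surface of the eigenvector, and propose adding snapshots from the sheets that meet at a nearby branch point. Theorem 4.2 shows that snapshots from one sheet already benefit from the others. Sarkar and Lee [16] study why eigenvector continuation outperforms perturbation theory. Local error bounds for spaces of Taylor coefficients are proved in [7, 19]. We know of no earlier result that gives the law (1.1), its sharpness, or the threshold.

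Several of our tools are classical. Products of singular values of restriction operators were used in rational approximation by Parfenov [13], and volume comparisons are standard for greedy algorithms [3]. The proof of Lemma 3.3 uses the duality between the two types of Hermite–Padé approximation, due to Mahler [12]. Bounds on widths through Green functions appear in Fisher and Micchelli [5]. Step 2 of Theorem 4.2 is a form of Ahlfors' length–area argument for the type of a Riemann surface [1].

Our results have three limitations. They concern one parameter. They determine the geometric convergence factor only up to constants. The perturbation (3.5) is nonlocal, so we do not prove the lower bound within the class of pure Schrödinger operators.

## 6. Examples

### 6.1. Example 1: Schrödinger operators

Let $A_0$ be the Dirichlet operator $-\Delta$ on a bounded, connected, smooth domain in $\mathbb R^d$, shifted by its first eigenvalue. Let $A_1$ be multiplication by a real potential of modulus at most one. Weyl's law gives $a_n\asymp n^{2/d}$, so $a_*<\infty$.

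With $\delta_j=\eta e^{-\sqrt j}$, both perturbations in (3.5) are integral operators with smooth kernels and norm $O(\eta)$. By Theorem 4.3(b), almost surely the perturbed eigenvectors admit no superexponentially convergent reduced basis. In contrast, snapshots of the linear systems $(\widetilde A(p)+2I)u=b$ converge superexponentially for every $b$.

### 6.2. Example 2: Pencils with the same gap

Let $a_n=4n^s$ with $s>0$. The gap $a_1$ does not depend on $s$, but
$$a_*=4e^{\vartheta s},\qquad\vartheta=\sum_{n\ge1}\frac{\log n}{n(n+1)}\approx0.79.$$
The smallest eigenvalue of the perturbed pencil is simple on $[-1,1]$, since its gap is at least $8/3-5/2$. Apply Theorem 4.3(a) to $\widetilde A/2$, together with Theorem 4.3(b). With probability at least $1-\theta$, the factor $\limsup_r\tilde d_r^{\,1/r}$ lies between two constant multiples of $e^{-\vartheta s}$, with constants independent of $s$.

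### 6.3. Example 3: Rapidly growing spectra

Suppose that $\log a_n\sim tn^\beta$ with $t,\beta>0$. For $\beta<1$, Theorem 4.3(b) applies. For $\beta\ge1$, almost surely,
$$\log\frac1{\tilde d_k}\sim\begin{cases}t\,k\log k,&\beta=1,\\ t\,\zeta(\beta)\,k^\beta,&\beta>1,\end{cases}$$
where $\zeta$ is the Riemann zeta function.

To see this, note that $\log(1/\tau_k)$ has these asymptotics. Apply Theorem 2.4 to $\widetilde A/2$, and Theorem 3.5 with $r=\lfloor e^{\sqrt j}\rfloor$ and $\theta=j^{-2}$. By the Borel–Cantelli lemma, almost surely along this sequence,
$$\sum_{k<r}\log\frac1{\tilde d_k}=\sum_{k<r}\log\frac1{\tau_k}+O(r^2\log\log r).$$
The error is of lower order, and consecutive values of $r$ have ratio tending to one. So the two sums are asymptotically equal for all $r$. Since $\tilde d_k$ is monotone, the monotone density theorem [2] gives the claim.
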